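\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\IA}{\mathrm{IA}}
\newcommand{\WC}{\mathrm{WC}}
\newcommand{\SEPT}{\mathrm{SEPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\wtO}{\widetilde O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\pmax}{\overline p}
\newcommand{\pmin}{\underline p}

\title{When Does Nonpreemptive Scheduling Need the Horizon?\\
A Tail Criterion and a Critical Dimension}
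\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which nonpreemptive contextual queueing bandits admit vanishing queue-length regret when the horizon is unknown. Choi, Bae, and Lee gave two finitely supported instances on which this is impossible, and so measured their anytime algorithm against the shortest-expected-processing-time policy (SEPT) instead of the optimum. We show that the question is governed by one number,
\[
\Gamma=\sup_v\frac{\pmax-v}{\sqrt{\lambda\,\P(p(X)>v)}},
\]
where $\lambda$ is the arrival probability, $p(X)$ is the departure probability of a random job, and $\pmax$ is its largest value. If $p(X)$ has no atoms and $\Gamma$ is large, every horizon-independent policy has constant regret somewhere in every window of a fixed length, even when it knows the model. If $\Gamma$ is small, SEPT is exactly optimal at every horizon, and estimated SEPT has regret $\wtO(\sqrt{d/t})$ against the true optimum. This yields a critical dimension. For $d\ge4$, vanishing regret is impossible for every context distribution with a bounded density, almost every parameter vector, and every stable load. For $d\le3$, the uniform distribution on the ball shows that this statement is false. Finally, when $p(X)$ has a bounded density, the smallest achievable limiting regret is $\exp(-\Theta(\lambda^{-1/2}))$ as $\lambda\to0$.
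\end{abstract}

\section{Introduction}

A server that handles heterogeneous jobs often has to learn how long they take while it schedules them. Queueing bandits model this task and evaluate a scheduler by its excess queue length at a given round \citep{krishnasamy}. In the contextual version of \citet{bkl}, the departure probability of a job is a logistic function of its features. When service can be interrupted, regret $\wtO(t^{-1/2})$ is achievable with a known horizon \citep{bla}, and the recent WISE algorithm achieves it without one \citep{blb}.

\citet{cbl} showed that the horizon matters once service is nonpreemptive. With a known horizon $T$, they obtain regret $\wtO(\sqrt{d/T})$. With an unknown horizon, they construct two instances on which no policy has vanishing regret. One has two contexts and allows idling. The other has three contexts, forbids idling, and is verified by computing a fourteen-round Bellman recursion. In both, the arrival probability exceeds the departure probability of the slowest job. They then change the benchmark and prove that an estimated version of SEPT tracks true SEPT at rate $\wtO(\sqrt{d/t})$.

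It is not clear from these results how far either can be strengthened. The impossibility might be confined to a few specially chosen instances, in which case the tracking bound would usually be a regret bound. It might also be typical. We show that the answer depends on how rare the fastest jobs are. Table~\ref{tab:main} lists our results.

\begin{table}[t]
\centering
\small
\caption{Regret of horizon-independent policies against the finite-horizon optimum. Every row holds both with and without idling. $F$ is the law of $p(X)$.}
\label{tab:main}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Instances} & \textbf{Result} & \textbf{Note}\\ \hline
$F$ atomless, $\Gamma$ large & $\limsup_t R_t>0$ for every policy & Theorem~\ref{thm:lower}\\ \hline
Any $F$, $\Gamma$ small & $R_t=\wtO(\sqrt{d/t})$ & Theorem~\ref{thm:upper}\\ \hline
$d\ge4$, bounded density, a.e.\ $\theta^*$ & $\limsup_t R_t>0$ at every load & Theorem~\ref{thm:dim}(i)\\ \hline
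$d\le3$, uniform on the ball & Transition at $\norm{\theta^*}\asymp\sqrt\lambda$ & Theorem~\ref{thm:dim}(ii)\\ \hline
$F$ with bounded density, $\lambda\to0$ & $\inf_\pi\limsup_t R_t=\exp(-\Theta(\lambda^{-1/2}))$ & Theorem~\ref{thm:light}\\ \hline
\end{tabular}
\end{table}

\paragraph{A tail criterion and a critical dimension.}
Consider the arrival rate of jobs whose departure probability is within $\delta$ of the maximum. If this rate is much smaller than $\delta^2$ for some $\delta$, and there are no atoms, then vanishing regret is impossible. If it is much larger than $\delta^2$ throughout the range of departure probabilities, then SEPT solves every finite-horizon problem at once. A typical cap of depth $\delta$ of a convex body in $\R^d$ has volume $O(\delta^{(d+1)/2})$, which is $o(\delta^2)$ when $d\ge4$. The impossibility theorem of \citet{cbl} therefore extends from two examples to almost every instance with a bounded density in four or more dimensions, at arbitrarily light load. The number four cannot be lowered.

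\paragraph{Light traffic: the size of the unavoidable regret.}
On every instance, SEPT is optimal for all horizons up to a constant multiple of $\lambda^{-1/2}$. When $p(X)$ has a bounded density and $\lambda$ is small, it fails at a horizon of that order. The resulting regret is positive but smaller than every power of $\lambda$. We determine the order of its logarithm and show that estimated SEPT attains it.

\section{Problem Setting}\label{sec:setting}

We use the model of \citet{cbl}. One server works in discrete time and starts with an empty queue. A job with context $x\in\R^d$ departs in each round of its service with probability $p(x)=\mu(x^\top\theta^*)$, independently, where $\mu(y)=1/(1+\exp(-y))$. We call $p(x)$ the \emph{rate} of the job. A job that has been started occupies the server until it departs, and the server is \emph{free} when no job occupies it. After the service stage of each round, one job arrives with probability $\lambda$, and its context is drawn from $\mathcal D$. Let $Q_t$ be the number of jobs present when round $t$ begins.

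In the \emph{idling-allowed} (IA) setting, a free server may start any waiting job or idle. In the \emph{work-conserving} (WC) setting, it must start a job if one is waiting. Policies may randomize and use the whole history. Write $J_t^\pi=\E_\pi Q_{t+1}$. For $\mathsf S\in\{\IA,\WC\}$, let $V_t^{\mathsf S}$ be the minimum of $J_t^\pi$ over $\mathsf S$ policies that know $t$ and the model, and let $R_t^{\mathsf S}(\pi)=J_t^\pi-V_t^{\mathsf S}$. An \emph{anytime} policy is a single policy that is evaluated at all horizons. SEPT is the WC policy that always starts a waiting job of the highest rate.

\begin{assumption}\label{ass}
Arrivals and contexts are independent and i.i.d.\ across rounds. We have $\norm{\theta^*}\le S$, and almost surely $\norm{X}\le1$ and $0<p_-\le p(X)\le p_+<1$. The load $\rho=\lambda\E[1/p(X)]$ lies in $(0,1)$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. Let $F$ be the law of $p(X)$, and let $\pmin$ and $\pmax$ be the smallest and largest points of its support. Define
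\[
\kappa=p_-(1-p_+),\qquad \ell_v=\lambda\,\P(p(X)>v),\qquad
\Gamma=\sup_{\pmin\le v<\pmax}\frac{\pmax-v}{\sqrt{\ell_v}}\in[0,\infty],
\]
with $\Gamma=0$ if $F$ is a point mass. We use three earlier results.

\begin{proposition}[{\citealp[Lemmas 1 and 6, Theorem 4]{cbl}}]\label{prop:cbl}
\leavevmode
\begin{enumerate}
\item[(i)] Under a WC policy, let $W_t\ge Q_t$ be the total remaining service time when round $t$ begins. There are $C_0<\infty$ and $\psi\in(0,1)$ such that $\E W_t\le C_0$ and $\E[W_{t+h}\ind{W_t,\dots,W_{t+h}>0}]\le C_0\psi^h$ for all $t\ge1$ and $h\ge0$.
\item[(ii)] $V_t^{\IA}$ is nondecreasing in $t$.
\item[(iii)] Estimated SEPT, denoted $\widehat\pi$, is an anytime WC policy that knows neither $\theta^*$ nor $\mathcal D$. For fixed model and traffic parameters, $|J_t^{\widehat\pi}-J_t^{\SEPT}|=\wtO(\sqrt{d/(\lambda t)})$.
\end{enumerate}
\end{proposition}

Their constants in (i) increase with $\lambda$ and with the moment generating function of the service time. When $\lambda\le p_-/2$, they can therefore be chosen to depend only on $p_-$.

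\section{Main Difficulties and Techniques}

\subsection{Difficulties of Comparing All Horizons}

The last decision before the horizon should always follow SEPT. An anytime policy with small regret must therefore imitate SEPT, and the question becomes whether SEPT is optimal at every horizon. A finite Bellman computation cannot settle this. Optimality involves infinitely many states and horizons. Failure may first occur at an arbitrarily large horizon, with a gain that is exponentially small in that horizon, so additive approximations do not detect it.

\subsection{Generating Series of Cycles}\label{sec:cycles}

We encode all horizons in one power series in $z$. Write $[z^k]A$ for a coefficient of $A$, and write $A\preceq A'$ if every coefficient of $A'-A$ is nonnegative.

Fix a \emph{level} $v$, and call a job \emph{fast} if its rate exceeds $v$. Start a job of rate $b$ when no other fast job is present, and after it departs, serve fast arrivals by SEPT. Stop as soon as a round begins with the server free and no fast job waiting. The rounds used form the \emph{level-$v$ cycle of $b$}. If $\tau$ is its length and $p_k$ is the rate served in its $k$th round, set
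\[
L_b^{(v)}=\E z^\tau,\qquad
B_b^{(v)}=\sum_{k\ge1}\P(\tau\ge k)z^k,\qquad
N_b^{(v)}=\sum_{k\ge1}\E[p_k\ind{\tau\ge k}]z^k .
\]
Thus $N_b^{(v)}$ records the expected departures. The subscript $\circ$ denotes a cycle in which the initial job is replaced by one idle round, with $p_1=0$.

Let $\cQ$ be the multiset of rates waiting at a free server. Let $J_h(\cQ)$ be the expected queue length after $h$ rounds of SEPT. Let $J_h(\cQ,o)$ be the same quantity when the first action is changed to $o$, which is either a rate $a\in\cQ$ or the idle action $\circ$. Define
\[
\Delta(\cQ,o)=\sum_{h\ge1}\bigl(J_h(\cQ,o)-J_h(\cQ)\bigr)z^{h+1},\qquad
D_{o,u}=N_u^{(u)}B_o^{(u)}-N_o^{(u)}B_u^{(u)}.
\]
A run of SEPT from $\cQ$ splits into cycles. It first runs the level-$u_0$ cycle of $u_0=\max\cQ$, then the level-$u_1$ cycle of the largest rate $u_1\le u_0$ now waiting, and so on. Let $\sigma_j$ be the number of rounds before cycle $j$.

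\begin{lemma}\label{lem:interchange}
End the sequence of cycles when no waiting rate exceeds $a$ if $o=a$, and when no job is waiting if $o=\circ$. Then
\[
\Delta(\cQ,o)=\E\sum_j z^{\sigma_j}D_{o,u_j}.
\]
If $[z^k]\Delta(\cQ,o)\ge0$ for all $\cQ\subset[\pmin,\pmax]$, all actions $o$, and all $k\le h+1$, then SEPT is optimal among IA policies, from every state, for every horizon up to $h$.
\end{lemma}

The proof is in Appendix~\ref{app:interchange}. Exchanging whole cycles is a classical method for discounted costs, where $0<z<1$ \citep{harrison,mw,weiss}. We need the signs of individual coefficients, and we obtain them in two ways. To find a negative coefficient, we evaluate at a real point $z>1$ near the radius of convergence. To show that all coefficients are nonnegative, we bound the series in the complex plane.

\section{Unknown Horizon: Lower and Upper Bounds of Regret}

\subsection{Lower Bound for Thin Tails}

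\begin{theorem}\label{thm:lower}
There is a constant $C_1$, depending only on $\kappa$, with the following property. If $F$ is atomless and $\Gamma>C_1$, then there are $H\in\mathbb N$ and $c>0$, depending on the instance, such that
\[
\max_{t\le i\le t+H}R_i^{\mathsf S}(\pi)\ge c\qquad\text{for every }t\ge1,
\]
for both $\mathsf S\in\{\IA,\WC\}$ and every anytime $\mathsf S$ policy $\pi$, even one that knows $\theta^*$ and $\mathcal D$.
\end{theorem}

In particular, the average of the regret over horizons $1,\dots,T$ does not vanish either.

\paragraph{Sketch of Proof.}
When $\Gamma$ is large, there is a rate $a$ such that most faster jobs exceed $a$ by much more than $\sqrt{\ell_a}$. Choose $z$ with $1/z-(1-a)\approx w$, where $w$ has order $\sqrt{\ell_a}$. We show that the limit of $D_{a,u}(z)/(u-a)$ as $u\downarrow a$ is at most about $w^{-2}(1-a(1-a)\ell_a/w^2)$. This is negative for $w=\frac12\sqrt{a(1-a)\ell_a}$, so some coefficient is negative. At the corresponding horizon, it pays to start the slower of two jobs with rates near $a$. A policy with small regret throughout a window imitates SEPT there and misses this gain. Appendix~\ref{app:lower} gives the proof.

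Some hypothesis on atoms is needed. If $F$ has only two support points $a<u$, then $\Gamma$ can be arbitrarily large. Yet $D_{a,u}=(u-a)B_a^{(u)}B_u^{(u)}\succeq0$, so SEPT is optimal among WC policies.

\subsection{Upper Bound for Thick Tails}

The next result shows that the tail condition in Theorem~\ref{thm:lower} has the right form.

\begin{theorem}\label{thm:upper}
If $\Gamma\le\kappa^3(1-\rho)^2/1536$, then SEPT is optimal among IA policies from every state and for every horizon. Consequently, for fixed model and traffic parameters,
\[
R_t^{\IA}(\widehat\pi)=R_t^{\WC}(\widehat\pi)=\wtO\bigl(\sqrt{d/(\lambda t)}\bigr).
\]
\end{theorem}

\paragraph{Sketch of Proof.}
Each series $D_{a,u}$ is bounded below by a gain that is linear in the rate differences, minus a loss that is quadratic in them. The loss involves one more convolution than the gain. We show that the series $B=B_a^{(v)}$ is a Stieltjes transform bounded in modulus by some $M=O(\ell_v^{-1/2})$. This implies $B^2\preceq2MB$, so the extra convolution costs a factor $O(\ell_v^{-1/2})$ at all horizons simultaneously. That factor is too large at levels near $\pmax$. We therefore sum over the cycles in Lemma~\ref{lem:interchange} first, and compare gain and loss only at levels $v\le(a+\pmax)/2$. There the loss is $O(\Gamma)$ times the gain. Appendix~\ref{app:upper} gives the proof.

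\subsection{The Critical Dimension}

\begin{theorem}\label{thm:dim}
\leavevmode
\begin{enumerate}
\item[(i)] Let $d\ge4$, and let $\mathcal D$ have a bounded Lebesgue density. For almost every $\theta^*$, the conclusion of Theorem~\ref{thm:lower} holds for every $\lambda>0$ with $\rho<1$. If $\mathcal D$ is uniform on the unit ball, this is true for every $\theta^*\ne0$.
\item[(ii)] Let $d\le3$, and let $\mathcal D$ be uniform on the unit ball. For every $\lambda<1/2$, the conclusion of Theorem~\ref{thm:upper} holds for all $\theta^*$ in a neighborhood of $0$. Moreover, there are absolute constants $c',C'>0$ such that, for $\lambda\le1/4$ and $\norm{\theta^*}\le1$, the conclusion of Theorem~\ref{thm:upper} holds if $\norm{\theta^*}\le c'\sqrt\lambda$, and that of Theorem~\ref{thm:lower} holds if $\norm{\theta^*}\ge C'\sqrt\lambda$.
\end{enumerate}
\end{theorem}

On the ball, then, a sufficiently weak dependence of the rate on the context makes the horizon irrelevant in three dimensions. In four dimensions, any dependence at all makes knowledge of the horizon necessary. The proof is in Appendix~\ref{app:dim}.

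\section{Light Traffic: The Size of the Unavoidable Regret}

\begin{theorem}\label{thm:light}
\leavevmode
\begin{enumerate}
\item[(i)] For every $F$, SEPT is optimal among IA policies for all horizons $t\le\kappa/(2\sqrt\lambda)$. If $\lambda\le p_-/2$, then
\[
\sup_{t\ge1}R_t^{\IA}(\SEPT)\le C\exp(-c_0/\sqrt\lambda),
\]
where $C,c_0>0$ depend only on $p_-$ and $p_+$.
\item[(ii)] Fix $F$ with a bounded density. There is $C_F<\infty$ such that, for all sufficiently small $\lambda$, SEPT is suboptimal among WC policies at some horizon $t\le C_F/\sqrt\lambda$, and the conclusion of Theorem~\ref{thm:lower} holds with $H\le C_F/\sqrt\lambda$ and $c=\exp(-C_F/\sqrt\lambda)$.
\end{enumerate}
Hence, for such $F$ and both settings,
\[
\inf_{\pi\ \mathrm{anytime}}\ \limsup_{t\to\infty}R_t^{\mathsf S}(\pi)=\exp\bigl(-\Theta(\lambda^{-1/2})\bigr)\qquad(\lambda\to0),
\]
and $\widehat\pi$ attains this order without knowing the model.
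\end{theorem}

For (i), the loss in an interchange with $k$ rounds remaining is $O(\lambda k^2)$ times the gain in the stated range. Earlier decisions matter only if the queue stays nonempty for order $\lambda^{-1/2}$ rounds. Part (ii) follows by tracking the constants in the proof of Theorem~\ref{thm:lower}. Appendix~\ref{app:light} gives the details.

\section{Conclusion and Future Work}

We identified the upper tail of the rate distribution as the feature that decides whether nonpreemptive scheduling needs the horizon. For bounded context densities in four or more dimensions, the tracking guarantee of \citet{cbl} can almost never be replaced by vanishing regret, whatever the algorithm. For thick tails, it already is a regret guarantee.

Our criterion is sharp only up to constants. We have not optimized them, and we do not know whether the factor $(1-\rho)^2$ in Theorem~\ref{thm:upper} is needed. The constant in the exponent of Theorem~\ref{thm:light} also remains to be found.

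\appendix

\section{Appendix Overview}

Appendix~\ref{app:related} discusses further related work. Appendix~\ref{app:cycles} proves the properties of cycles that the later arguments share. Appendices~\ref{app:lower}--\ref{app:light} prove Theorems~\ref{thm:lower}--\ref{thm:light} in order.

\section{Additional Related Work}\label{app:related}

\paragraph{Optimality of priority rules.}
SEPT is the $c\mu$ rule with equal holding costs. Without preemption, this rule minimizes long-run average cost under Poisson arrivals \citep{cox}. With preemption and geometric service, it is optimal over finite horizons for arbitrary arrivals \citep{bvw}. \citet{hkn} prove a finite-horizon result without preemption for two classes. Theorem~\ref{thm:upper} concerns the terminal queue length and allows a continuum of classes as well as idling.

\paragraph{Indices and busy periods.}
For $0<z<1$, the ratio $N_a^{(a)}/B_a^{(a)}$ has the form of the indices in \citet{harrison} and \citet{weiss}. Our lower bound studies such ratios at a discount factor above one. A related observation is that optimal priorities under exponential delay costs depend on the arrival rates; see the technical note ``On Rothkopf and Smith's statement regarding optimal priority assignment,'' \emph{Operations Research} 37(3), p.~498, 1989. \citet{keilson} showed that the M/G/1 busy period is a mixture of exponentials when the service time is. The moment representation in Lemma~\ref{lem:moments} is a discrete-time analogue, which we prove directly.

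\section{Properties of Cycles}\label{app:cycles}

Throughout, $s=1/z-1$ and
\[
e_b=\frac1{b+s}=\sum_{k\ge1}(1-b)^{k-1}z^k.
\]
Every cycle satisfies $B=(1-L)/s$. Jobs of equal rate are exchangeable, so tie-breaking does not affect any of our series.

\subsection{Proof of Lemma~\ref{lem:interchange}}\label{app:interchange}

\begin{proof}
If the sequence of cycles is empty, then $o$ is the action of SEPT and both sides vanish. Otherwise let $u=u_0$, and take all cycles at level $u$. Taking action $o$ and then following SEPT runs the cycle of $o$, then the cycle of $u$, and then SEPT. Compare this with the schedule that runs the two cycles in the opposite order and then follows SEPT.

The two cycles, each with its list of arrivals that are not fast, are independent, and their laws do not depend on the order. Hence the elapsed time and the waiting jobs after both cycles have the same joint law in the two schedules. Later departures therefore contribute equally. The departures within the two cycles have series $N_o+L_oN_u$ in the first schedule and $N_u+L_uN_o$ in the second. Queue lengths differ by cumulative departures. So the excess queue length of the first schedule after $h$ rounds is the coefficient of $z^{h+1}$ in
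\[
\frac z{1-z}\bigl(N_u(1-L_o)-N_o(1-L_u)\bigr)=D_{o,u}.
\]
The second schedule follows SEPT for $\sigma_1$ rounds, takes action $o$ in the resulting state $\cQ'$, and follows SEPT again. Thus $\Delta(\cQ,o)=D_{o,u}+\E[z^{\sigma_1}\Delta(\cQ',o)]$. Since $\sigma_j\ge j$, iterating this identity determines each coefficient after finitely many steps and gives the formula.

Under the hypothesis of the last statement, the cost of SEPT satisfies the Bellman recursion at free states for up to $h$ rounds. At all other states there is only one action. Induction on the number of remaining rounds gives optimality.
\end{proof}

\subsection{The Length of a Cycle}

Fix a level $v$ and omit it from the notation. Let $\ell=\ell_v$, and let $\Lambda$ be the restriction of $\lambda F$ to $(v,1)$. The length of a cycle does not depend on the order in which its work is done. Regard the units of work of a fast job as children of the round in which it arrives. Then $\Phi:=L_\circ$ is the generating function of the total size of a subcritical Galton--Watson tree, and
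\[
L_b=\frac{b\Phi}{1-(1-b)\Phi},\qquad
\Phi=z\Bigl(1-\ell+\int\frac{f\Phi}{1-(1-f)\Phi}\,\Lambda(df)\Bigr).
\]
For each real $z>0$, $\Phi(z)$ is the smallest solution of the second equation in $[0,\infty]$, where a divergent geometric series is read as $\infty$. Indeed, the iterates started from $0$ count trees of bounded height and increase to $\Phi(z)$. With $\phi=1/\Phi-1$, the equations become
\begin{gather}
L_b=\frac b{b+\phi},\qquad B_b=\frac{\phi}{s(b+\phi)},\qquad s=\Psi(\phi),\label{eq:LB}\\
\Psi(\phi):=\phi-\phi(1+\phi)\int\frac{\Lambda(df)}{f+\phi}
=\phi\Bigl(1-\ell-\int\frac{1-f}{f+\phi}\,\Lambda(df)\Bigr).\label{eq:Psi}
\end{gather}

Let $\Omega=\mathbb C\setminus[-1,0]$. We use the following case of the Nevanlinna representation \citep[Chapter II]{donoghue}.
\begin{quote}
(N) Suppose that a function of $s$ is analytic on $\Omega$, is real on $\Omega\cap\R$, vanishes at infinity, and has nonpositive imaginary part in the upper half-plane. Then it equals $\int_{[0,1]}(s+x)^{-1}\xi(dx)$ for a finite positive measure $\xi$.
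\end{quote}
The coefficient of $z^k$ in such a function is $\int(1-x)^{k-1}\xi(dx)\ge0$.

\begin{lemma}\label{lem:moments}
The function $\phi(s)$ extends to an analytic map $\Omega\to\Omega$ that preserves the upper half-plane and satisfies $s=\Psi(\phi)$. Let $p_-\le a\le v$, $\beta=1-a+\sqrt\ell$, and $m_k=[z^k]B_a$. Then $m_k=\int y^{k-1}\nu(dy)$ for a probability measure $\nu$ on $[0,\min\{1,\beta\}]$. Consequently,
\begin{gather}
[z^{k+1}]B_a^2\le km_k,\qquad (1-a)m_k\le m_{k+1}\le\beta m_k,\label{eq:moments}\\
B_b\preceq B_a\preceq B_b+(b-a)B_aB_b\qquad(a\le b\le p_+).\label{eq:compare}
\end{gather}
\end{lemma}

\begin{proof}
The equation $s=\Psi(\phi)$ says that $\phi$ is a fixed point of
\[
\Theta_s(\phi)=\frac1{1-\ell}\Bigl(s+\int\frac{(1-f)\phi}{f+\phi}\,\Lambda(df)\Bigr).
\]
The set $\Omega$ is the union of the two open half-planes, $(0,\infty)$, and $(-\infty,-1)$. If $s$ and $\phi$ lie in the same one of these four sets, so does $\Theta_s(\phi)$. For the last set, this holds because the integrand is at most $1$. Hence $\phi_0(s)=s$ and $\phi_{n+1}(s)=\Theta_s(\phi_n(s))$ define analytic maps $\Omega\to\Omega$. They form a normal family by Montel's theorem.

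For $s>0$, the map $\Theta_s$ is increasing, concave, bounded, and positive on $[0,\infty)$. The iterates therefore converge to its unique positive fixed point, which is $\phi(s)$. By normality and the identity theorem, they converge locally uniformly on $\Omega$. The limit satisfies $s=\Psi(\phi)$ for $s>0$, so it is nonconstant. By Hurwitz's theorem it takes values in $\Omega$ and preserves each half-plane. The equation then extends to $\Omega$.

Now (N) applies to $L_a=a/(a+\phi)$ and gives $\P(\tau=k)=\int(1-x)^{k-1}\xi(dx)$. Thus $\tau$ is a mixture of geometric variables, which gives a probability measure $\nu$ on $[0,1)$. If $\ell=0$, then $\nu$ is the point mass at $1-a$. If $0<\sqrt\ell<a$, put $\phi_*=-a+\sqrt\ell/2$. Since $0<-\phi_*(1+\phi_*)\le1/4$, equation \eqref{eq:Psi} gives $\phi_*\le\Psi(\phi_*)\le\beta-1$. So the fixed-point equation for $\Phi$ has the solution $1/(1+\phi_*)<1/(1-a)$ at some $z\ge1/\beta$. It follows that $L_a(1/\beta)<\infty$, which forces $\nu((\beta,1))=0$. If $\sqrt\ell\ge a$, then $\beta\ge1$ and there is nothing more to prove about the support.

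Chebyshev's association inequality gives $m_im_j\le m_{i+j-1}$. This proves the first bound in \eqref{eq:moments}, and it proves the second because $m_2\ge1-a$. The third follows from the support of $\nu$. The second bound says that $L_a\preceq aB_a$. By \eqref{eq:LB}, $B_a=B_b(1+(b-a)L_a/a)$, and \eqref{eq:compare} follows.
\end{proof}

We also record a bound for the idle action. At level $u$, we have $B_\circ=z+B'$, where $B'=z\int B_f\,\Lambda(df)\preceq z\ell_uB_u$. Since $N_\circ\preceq\pmax B'$ and $N_u\succeq uB_u$,
\begin{equation}\label{eq:idle}
D_{\circ,u}\succeq B_u\bigl(uz-(\pmax-u)B'\bigr)\succeq z\bigl(uB_u-(\pmax-u)\ell_uB_u^2\bigr).
\end{equation}

\subsection{The Contribution of Fast Jobs}

Keep the level $v$ fixed, and let $G$ be the service time of the initial job. The series
\[
Y^{[g]}=\sum_{k>g}\E[(p_k-v)\ind{\tau\ge k}\mid G=g]\,z^k\succeq0
\]
does not depend on the rate of the initial job. Define
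\[
Y_b=\sum_{g\ge1}b(1-b)^{g-1}Y^{[g]},\qquad
Z_b=\sum_{g\ge2}(g-1)b(1-b)^{g-2}Y^{[g]}.
\]
Then, for $b\in[p_-,p_+]$,
\begin{equation}\label{eq:NY}
N_b=vB_b+(b-v)e_b+Y_b,\qquad \partial_bY_b=\frac{Y_b}b-Z_b,\qquad [z^k]Z_b\le\frac k\kappa[z^k]Y_b .
\end{equation}

\begin{lemma}\label{lem:Y}
With $a$ and $\beta$ as in Lemma~\ref{lem:moments}, $[z^k]Y_a\le k\ell\beta^{k-1}$. For real $z\in(1,1/(1-v))$, we have $Y_a(z)\le\ell\,\E[\tau z^\tau]$, where $\tau$ is the length of the cycle of $a$.
\end{lemma}

\begin{proof}
Suppose that a fast job of rate $f$ arrives in round $i\le\tau$ and is started after $\sigma$ rounds of the cycle. Its conditional expected contribution to $Y_a$ is $z^\sigma(f-v)e_f$. Let $\tau_i\le\tau$ be the length of the cycle when any arrival in round $i$ is deleted. Then $\tau_i$ is independent of that arrival. Until the job starts, SEPT acts as it would without the job, so $i\le\sigma\le\tau_i$.

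Using $z^\sigma\preceq\sum_{j=i}^{\tau_i}z^j$ and summing over $i$ gives
\[
Y_a\preceq\Bigl(\sum_{j\ge1}jm_jz^j\Bigr)\int(f-v)e_f\,\Lambda(df).
\]
The first claim follows from $m_j\le\beta^{j-1}$ and
\[
\sum_{j=1}^{k-1}\beta^{j-1}(1-f)^{k-1-j}\le\frac{\beta^{k-1}}{\beta-(1-f)}\le\frac{\beta^{k-1}}{f-v}.
\]
For the second claim, $s>-v$ gives $(f-v)e_f(z)\le1$, and $z>1$ gives $z^\sigma\le z^{\tau_i}$. Hence $Y_a(z)\le\ell\sum_i\E[\ind{i\le\tau_i}z^{\tau_i}]\le\ell\,\E[\tau z^\tau]$.
\end{proof}

\section{Lower Bound}\label{app:lower}

In this section, constants in $O(\cdot)$ depend only on $\kappa$. For $\eps\in(0,1)$, call a point $a<\pmax$ in the support of $F$ \emph{$\eps$-separated} if
\[
\ell_{a+\sqrt{\ell_a}/\eps}\ge(1-\eps)\ell_a .
\]
The infinitesimal version of $D_{a,u}$ is
\[
\dot D_a=\Bigl(B_a^{(a)}\,\partial_bN_b^{(a)}-N_a^{(a)}\,\partial_bB_b^{(a)}\Bigr)\Big|_{b=a}.
\]
We use four lemmas. The first finds a separated point, and the second finds a negative coefficient there. The third turns that coefficient into an improvement on SEPT. The fourth turns the improvement into regret for every anytime policy.

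\begin{lemma}\label{lem:sep}
If $F$ is atomless and $\Gamma>2/\eps^2$, then an $\eps$-separated point exists.
\end{lemma}

\begin{lemma}\label{lem:negative}
There are $\eps\in(0,1)$ and $C_2$, depending only on $\kappa$, such that every $\eps$-separated point $a$ satisfies $[z^k]\dot D_a\le-\kappa^k$ for some $2\le k\le C_2/\sqrt{\ell_a}$.
\end{lemma}

\begin{lemma}\label{lem:gap}
There is $C_3$, depending only on $\kappa$, with the following property. Suppose $[z^k]\dot D_{a_0}\le-\kappa^k$. Let $I\subset[p_-,p_+]$ be a closed interval that contains $a_0$ and satisfies $C_3k^2(|I|+F(I))\le\kappa^k$. Then
\[
J_{k+2}^{\SEPT}-V_{k+2}^{\WC}\ge\frac{\lambda^3\kappa^{k+1}}2\iint_{I\times I}(u-a)^+\,F(da)F(du).
\]
\end{lemma}

\begin{lemma}\label{lem:reduction}
Suppose $\gamma:=J_n^{\SEPT}-V_n^{\WC}>0$. Let $\eta\in(0,p_-]$ satisfy $n^3\,\P(|p(X)-p(X')|<\eta)\le\gamma$ for independent $X,X'\sim\mathcal D$. Put $n_0=\lceil2(C_0+1)\rceil$ and $\alpha=\frac12(p_-(1-\lambda))^{n_0}$. Then every anytime $\mathsf S$ policy satisfies, for every $t\ge1$,
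\[
\max_{t\le i\le t+n_0+n}R_i^{\mathsf S}(\pi)\ge\frac{\alpha\gamma\eta}{2(n_0+n)^2}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take $\eps$ from Lemma~\ref{lem:negative}, and let $C_1=2/\eps^2$. Lemmas~\ref{lem:sep} and~\ref{lem:negative} give a support point $a_0$ and an index $k$ with $[z^k]\dot D_{a_0}\le-\kappa^k$. Since $F$ is atomless, a sufficiently small closed neighborhood $I$ of $a_0$ in $[p_-,p_+]$ satisfies the hypothesis of Lemma~\ref{lem:gap}. The double integral is positive because $F(I)>0$ and $F$ is atomless. Finally, $\P(|p(X)-p(X')|<\eta)\to0$ as $\eta\to0$, so Lemma~\ref{lem:reduction} applies with $n=k+2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sep}}

\begin{proof}
Suppose that no point is $\eps$-separated, and let $v_0\in[\pmin,\pmax)$. Moving $v_0$ down to the nearest support point preserves $\ell_{v_0}$ and does not decrease $\pmax-v_0$. We may therefore assume that $v_0$ is in the support. Define $v_{j+1}=\max\{v:\ell_v\ge(1-\eps)\ell_{v_j}\}$. By continuity, $\ell_{v_j}=(1-\eps)^j\ell_{v_0}$, every $v_j$ is in the support, and $v_j\uparrow\pmax$. Since $v_j$ is not separated, $v_{j+1}-v_j\le\sqrt{\ell_{v_j}}/\eps$. Therefore
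\[
\pmax-v_0\le\frac{\sqrt{\ell_{v_0}}}\eps\sum_{j\ge0}(1-\eps)^{j/2}\le\frac{2\sqrt{\ell_{v_0}}}{\eps^2},
\]
and so $\Gamma\le2/\eps^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:negative}}

\begin{proof}
Work at level $a$, with $\ell=\ell_a$. By \eqref{eq:LB}, $\partial_bB_b=-B_aL_a/a$ at $b=a$. Together with \eqref{eq:NY}, this gives
\begin{equation}\label{eq:dotD}
\dot D_a=B_a\Bigl(e_a+\frac{1+L_a}aY_a\Bigr)-B_aZ_a,
\end{equation}
a difference of two series with nonnegative coefficients. We take $\eps$ sufficiently small in terms of $\kappa$. Separation implies $a+\sqrt\ell/\eps<1$, so $\sqrt\ell<\eps$.

\emph{Step 1: two evaluation points.}
Let $w_0=\frac12\sqrt{a(1-a)\ell}$ and $w_1=w_0/2$. For $w\in\{w_0,w_1\}$, put $\phi=w-a$, $s=\Psi(\phi)$, and $z=1/(1+s)$. Call the two resulting points $z_0$ and $z_1$. Splitting the fast rates at $a+\sqrt\ell/\eps$ gives, for $j=1,2$,
\[
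\int\frac{\Lambda(df)}{(f+\phi)^j}\le\frac{\eps\ell}{w^j}+\frac{\eps^j\ell}{\ell^{j/2}}=O(\eps\,\ell^{1-j/2}).
\]
Hence, by \eqref{eq:Psi},
\[
a+s=w(1+O(\eps)),\qquad
\Psi'(\phi)=1-\ell-\int\frac{f(1-f)}{(f+\phi)^2}\Lambda(df)=1-O(\eps).
\]
In particular, $1<z<1/(1-a)$ and $1/z=(1-a)(1+O(\eps))$. Since $\Psi'$ increases on $(-a,\infty)$ and $\Psi'(\phi)>0$, the point $\phi$ is the largest solution of $\Psi=s$. It thus corresponds to the smallest solution for $\Phi$, and the same holds for nearby values of $\phi$. So the series converge near $z$ and are given there by \eqref{eq:LB}. We obtain
\[
L_a(z)=\frac aw,\qquad e_a(z)=\frac{1+O(\eps)}w,\qquad B_a(z)=\frac{1+O(\eps)}w.
\]
By Lemma~\ref{lem:Y},
\[
Y_a(z)\le\ell\,zL_a'(z)=\frac{\ell a(1+s)}{w^2\Psi'(\phi)}=(4+O(\eps))\frac{w_0^2}{w^2}.
\]
The first series in \eqref{eq:dotD} is therefore at most $(5+O(\eps))/w_0^2$ at $z_0$.

\emph{Step 2: the negative part.}
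Take $z=z_0$, and let $\ell'=\ell_{a+\sqrt\ell/\eps}\in[(1-\eps)\ell,\ell]$. Given $G=g$, a job of rate above $a+\sqrt\ell/\eps$ arrives during the initial service with probability at least $g\ell'(1-\ell')^{g-1}$. The next job served then has a rate $f>a+\sqrt\ell/\eps$. It contributes $z^g(f-a)/(f+s)=z^g(1-O(\eps))$ to $Y^{[g]}(z)$. Put $q=(1-a)(1-\ell')z$, so that
\[
1-q=z\bigl(a+s+(1-a)\ell'\bigr)=zw_0(1+O(\eps)).
\]
Since $\sum_gg(g-1)q^{g-2}=2/(1-q)^3$,
\[
Z_a(z)\ge(1-O(\eps))\frac{2a\ell'(1-\ell')z^2}{(1-q)^3}
=(1-O(\eps))\frac{2a(1-a)\ell}{w_0^3}=\frac{8-O(\eps)}{w_0}.
\]
For small $\eps$, the second series in \eqref{eq:dotD} thus exceeds the first by at least $2/w_0^2$ at $z_0$.

\emph{Step 3: locating a coefficient.}
We have $1/z_0-1/z_1\ge w_0/3$, so $z_0/z_1\le\exp(-w_0/3)$. By \eqref{eq:NY}, $[z^k]B_aZ_a\le(k/\kappa)[z^k]B_aY_a$, and Step 1 gives $B_a(z_1)Y_a(z_1)=O(1/w_0)$. Hence
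\[
\sum_{k>n}z_0^k\,[z^k]B_aZ_a\le O(w_0^{-2})\sup_{k>n}kw_0\exp(-kw_0/3)\le w_0^{-2}
\]
for some $n=O(1/w_0)$. Therefore $\sum_{k\le n}z_0^k[z^k]\dot D_a\le-w_0^{-2}$. On the other hand, $\kappa z_0\le p_-$, so $\sum_{k\ge1}(\kappa z_0)^k\le1/\kappa<w_0^{-2}$. It follows that $[z^k]\dot D_a\le-\kappa^k$ for some $k\le n$. The series $\dot D_a$ has no terms of order below two.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
Conditioning on the initial service time shows that each coefficient of $N_b^{(v)}$ or $B_b^{(v)}$ has the form $\sum_gb(1-b)^{g-1}c_g(v)$ with $c_g(v)\in[0,1]$. For a coefficient of order at most $k$ and levels $v,v'\in I$, we have $|c_g(v)-c_g(v')|\le kF(I)$. Indeed, the two cycles agree for $k$ rounds unless a job with rate in $I$ arrives. Also, $\sum_g|\partial_b^j(b(1-b)^{g-1})|=O(1)$ for $j\le2$. For $a<u$ in $I$,
\[
D_{a,u}=\int_a^u\bigl(B_a^{(u)}\,\partial_bN_b^{(u)}-N_a^{(u)}\,\partial_bB_b^{(u)}\bigr)\,db .
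\]
Consequently, $|[z^j]D_{a,u}|=O(k)(u-a)$ for $j\le k$, and
\[
[z^k]D_{a,u}=(u-a)\bigl([z^k]\dot D_{a_0}+O(k^2)(|I|+F(I))\bigr).
\]
Apply Lemma~\ref{lem:interchange} with $\cQ=\{a,u\}$ and $o=a$. The cycles with $j\ge1$ are started by distinct arrivals with rates in $(a,u]$. Only arrivals in the first $k$ rounds affect the coefficient of $z^k$, and their expected number is at most $kF(I)$. These cycles contribute $O(k^2)F(I)(u-a)$. For sufficiently large $C_3$, we conclude that
\[
J_{k-1}(\{a,u\},a)-J_{k-1}(\{a,u\})\le-\tfrac12(u-a)\kappa^k .
\]
Now start from an empty queue with horizon $k+2$. With probability at least $\lambda^3\kappa$, jobs arrive in rounds $1$, $2$, and $3$, and the first of them needs exactly two rounds of service. Round $4$ then begins with a free server, two waiting jobs with independent rates $a,u\sim F$, and $k-1$ rounds remaining. Modify SEPT by starting $a$ on this event whenever $a<u$ both lie in $I$. This WC policy improves on SEPT by the stated amount.
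\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\begin{proof}
Let $R$ be the maximum in the statement. Since $\gamma\le n$, we may assume $R\le1$. Call round $i$ \emph{bad} if the server is free, a job is waiting, and $\pi$ either idles or starts a job whose rate is at least $\eta$ below the best waiting rate. Replacing the action in round $i$ by that of SEPT is admissible in both settings. It lowers $J_i^\pi$ by at least $\eta\,\P(i\text{ is bad})$. Thus each round in the window is bad with probability at most $R/\eta$.

Proposition~\ref{prop:cbl}(i) gives $\E Q_{t+1}\le C_0+1$, so $\P(Q_{t+1}\le n_0)\ge1/2$. Generate departures by comparing the served rate with an independent uniform variable in each round. With probability $2\alpha$, independently of the past, rounds $t+1,\dots,t+n_0$ have no arrivals and all their uniform variables are at most $p_-$. If also $Q_{t+1}\le n_0$ and none of these rounds is bad, then the event $E=\{Q_{t+n_0+1}=0\}$ occurs. Hence $\P(E)\ge\alpha-n_0R/\eta$.

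On $E$, couple the next $n$ rounds of $\pi$ with SEPT started from an empty queue. The two agree unless one of these rounds is bad or two arrivals have rates closer than $\eta$. Given $E$, the latter has probability at most $\gamma/(2n)$. Both terminal queue lengths lie in $[0,n]$, so
\[
\E_\pi[Q_{t+n_0+n+1}\mathbf 1_E]\ge\P(E)\bigl(J_n^{\SEPT}-\gamma/2\bigr)-n^2R/\eta .
\]
Compare $\pi$ with the policy that switches, on $E$, to an optimal $n$-round WC policy. This gives
\[
R\ge\frac\gamma2\P(E)-\frac{n^2R}\eta\ge\frac{\alpha\gamma}2-\frac{(nn_0/2+n^2)R}\eta .
\]
The claim follows from $1+nn_0/2+n^2\le(n_0+n)^2$.
\end{proof}

\section{Optimality of SEPT for Thick Tails}\label{app:upper}

The proof of Theorem~\ref{thm:upper} rests on the following convolution inequalities, which we prove afterwards.

\begin{lemma}\label{lem:conv}
Let $\pmin\le a\le v<\pmax$ and $\delta=\pmax-a$, and set
\[
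M=\frac4{\kappa(1-\rho)\sqrt{\ell_v}},\qquad K=\frac{16}{\kappa^2(1-\rho)}.
\]
If $\delta M\le1/4$, then at level $v$, for every $b\in[a,\pmax]$,
\[
B_a^2\preceq2MB_a,\qquad B_a\preceq2B_b,\qquad B_a^2\preceq Ke_aB_a .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
By Lemma~\ref{lem:interchange} and Proposition~\ref{prop:cbl}(iii), it suffices to show that $\Delta(\cQ,o)\succeq0$ for all $\cQ$ and $o$.

\emph{Step 1: idling.}
For $u<\pmax$, take $a=v=u$ in Lemma~\ref{lem:conv}. Then $2\delta M\le8\Gamma/(\kappa(1-\rho))\le\kappa\le1/4$, so the lemma applies and gives $(\pmax-u)B_u^2\preceq\kappa B_u\preceq uB_u$. By \eqref{eq:idle}, $D_{\circ,u}\succeq0$. For $u=\pmax$ this is immediate from \eqref{eq:idle}. Hence $\Delta(\cQ,\circ)\succeq0$.

\emph{Step 2: one interchange.}
Let $\pmin\le a<u\le\pmax$ and $\delta=\pmax-a$. Work at level $u$, and put $A_b=\pmax B_b-N_b$, so that $D_{a,u}=A_aB_u-A_uB_a$. Conditioning on the initial service time gives
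\[
A_b=(\pmax-b)e_b+\sum_gb(1-b)^{g-1}A^{[g]},
\]
where $A^{[g]}\succeq0$ does not depend on $b$. We have $e_a\succeq e_u$ and $a(1-a)^{g-1}\ge\frac au\cdot u(1-u)^{g-1}$. Therefore $A_a\succeq(u-a)e_a+\frac auA_u$. Combining this with \eqref{eq:compare} yields
\[
D_{a,u}\succeq(u-a)B_u\bigl(e_a-A_u(1/u+B_a)\bigr).
\]
Define $U^{(v)}=B_a^{(v)}/a+(B_a^{(v)})^2$. Since $0\preceq A_u\preceq\delta B_u\preceq\delta B_a$, we get
\[
D_{a,u}\succeq(u-a)B_u^{(u)}\bigl(e_a-\delta U^{(u)}\bigr).
\]
Lowering the level lengthens a cycle, so $U^{(v)}\succeq U^{(u)}$ for $v\le u$. The set of $v\in[a,a+\delta/2]$ with $v<u$ has length between $(u-a)/2$ and $u-a$. Hence
\begin{equation}\label{eq:layer}
D_{a,u}\succeq\int_a^{a+\delta/2}\ind{u>v}\,B_u^{(u)}\bigl(e_a-2\delta U^{(v)}\bigr)\,dv .
\end{equation}

\emph{Step 3: summing over cycles.}
Let $o=a<\max\cQ$, and fix $v\in[a,a+\delta/2]$. The cycles with $u_j>v$ occupy exactly the rounds until no job of rate above $v$ remains. Let $b_1,\dots,b_n$ be the rates in $\cQ$ that exceed $v$. The number of these rounds does not depend on the order of service. It is therefore distributed as a sum of independent lengths of level-$v$ cycles of $b_1,\dots,b_n$. Thus
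\[
\E\sum_{j:u_j>v}z^{\sigma_j}B_{u_j}^{(u_j)}
=\frac{1-\prod_iL_{b_i}^{(v)}}s
=\sum_{i=1}^nL_{b_1}^{(v)}\cdots L_{b_{i-1}}^{(v)}B_{b_i}^{(v)} .
\]
By Lemma~\ref{lem:interchange} and \eqref{eq:layer}, it remains to show that $2\delta B_b^{(v)}U^{(v)}\preceq e_aB_b^{(v)}$ for every $b\in(v,\pmax]$.

\emph{Step 4: comparing gain and loss.}
We have $\delta\le2(\pmax-v)\le2\Gamma\sqrt{\ell_v}$, so
\[
\delta MK\le\frac{128\,\Gamma}{\kappa^3(1-\rho)^2}\le\frac1{12}.
\]
In particular, Lemma~\ref{lem:conv} applies at level $v$. Since $1/a\le M$, it gives $U^{(v)}\preceq3MB_a$. Using $B_b\preceq B_a$ and the other two inequalities of the lemma,
\[
2\delta B_bU^{(v)}\preceq6\delta MB_a^2\preceq6\delta MKe_aB_a\preceq12\delta MKe_aB_b\preceq e_aB_b .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conv}}

\begin{proof}
Write $\ell=\ell_v$. Let $\operatorname{Im}s>0$, so that $\operatorname{Im}\phi>0$ by Lemma~\ref{lem:moments}. Taking imaginary parts in $s=\Psi(\phi)$ gives
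\[
\int\frac{f(1-f)}{|f+\phi|^2}\Lambda(df)=1-\ell-\frac{\operatorname{Im}s}{\operatorname{Im}\phi}\le1-\ell .
\]
This has two consequences. First, $f(1-f)\ge\kappa$ and $|f+\phi|\le|a+\phi|+\delta$. Since $\delta\le\kappa\sqrt\ell/16$,
\[
|a+\phi|\ge\sqrt{\kappa\ell}-\delta\ge\kappa\sqrt\ell/2 .
\]
Second, $\int\frac{1-f}f\Lambda(df)\le\rho-\ell$. Applying the Cauchy--Schwarz inequality in \eqref{eq:Psi} gives
\[
|s/\phi|\ge1-\ell-\sqrt{(1-\ell)(\rho-\ell)}\ge(1-\rho)/2 .
\]
By \eqref{eq:LB}, $|B_a|\le M$ throughout the upper half-plane.

The moment representation gives $B_a=\int(s+1-y)^{-1}\nu(dy)$, so $\operatorname{Im}B_a\le0$ there. Therefore
\[
\operatorname{Im}(2MB_a-B_a^2)=2(M-\operatorname{Re}B_a)\operatorname{Im}B_a\le0 .
\]
Applying (N) to $2MB_a-B_a^2$ proves the first inequality. By \eqref{eq:compare},
\[
B_a\preceq B_b+\delta B_a^2\preceq B_b+2\delta MB_a\preceq B_b+\tfrac12B_a,
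\]
which proves the second.

For the third, the first inequality and \eqref{eq:moments} give $[z^{k+1}]B_a^2\le\min\{k,2M\}m_k$. Put $q=(1-a)/\beta$, so that $1/(1-q)\ge\kappa/\sqrt\ell$. Since $m_{k-j}\ge\beta^{-j}m_k$,
\[
[z^{k+1}]e_aB_a=\sum_{j=0}^{k-1}(1-a)^jm_{k-j}\ge\frac{1-q^k}{1-q}m_k\ge\frac12\min\Bigl\{k,\frac\kappa{\sqrt\ell}\Bigr\}m_k .
\]
The ratio of the two bounds is at most $4M\sqrt\ell/\kappa=K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

\begin{proof}
In both parts, $F$ is atomless whenever $\theta^*\ne0$.

(i) Let $g(\theta)$ be the maximum of $x^\top\theta$ over the support of $\mathcal D$. This function is convex, so it has a second-order expansion almost everywhere by Alexandrov's theorem \citep[Section 6.4]{eg}. For almost every $\theta^*\ne0$, there are thus $x_0$ and $C$ such that
\[
g(\theta^*+y)\le g(\theta^*)+x_0^\top y+C\norm y^2
\]
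for all small $y$. For the ball, $g(\theta)=\norm\theta$ and this holds at every $\theta^*\ne0$.

Let $r>0$ be small. If a support point $x$ satisfies $x^\top\theta^*>g(\theta^*)-r$, then $(x-x_0)^\top y\le r+C\norm y^2$. Maximizing over $\norm y=\sqrt r$ gives $\norm{x-x_0}\le(1+C)\sqrt r$. These points therefore lie in a ball of radius $O(\sqrt r)$ and in a slab of width $O(r)$. Their probability is $O(r^{(d+1)/2})$. For $v=\mu(g(\theta^*)-r)$, the difference $\pmax-v$ has order $r$. Hence $(\pmax-v)/\sqrt{\ell_v}$ is at least a constant times $r^{(3-d)/4}$, which tends to infinity. So $\Gamma=\infty$ for every $\lambda$, and Theorem~\ref{thm:lower} applies.

(ii) The case $\theta^*=0$ has $\Gamma=0$. Let $0<\norm{\theta^*}\le1$. Optimal values do not depend on which valid bounds $p_\pm$ we use, so we may take $p_\pm=\mu(\pm1)$. The variable $1-X^\top\theta^*/\norm{\theta^*}$ has density proportional to $r^{(d-1)/2}(2-r)^{(d-1)/2}$ on $[0,2]$. The second factor is nonincreasing, so this variable is less than $r$ with probability at least $(r/2)^{(d+1)/2}\ge r^2/4$. For $v=\mu(\norm{\theta^*}(1-r))$, we thus have $\ell_v\ge\lambda r^2/4$. Since $\kappa\le\mu'\le1/4$ on $[-1,1]$, we have $\pmax-v\le\norm{\theta^*}r/4$ and $\pmax-\pmin\ge2\kappa\norm{\theta^*}$. Therefore
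\[
\frac{2\kappa\norm{\theta^*}}{\sqrt\lambda}\le\Gamma\le\frac{\norm{\theta^*}}{2\sqrt\lambda}.
\]
Finally, $\rho\to2\lambda$ as $\theta^*\to0$, and $\rho\le\lambda/\mu(-1)<0.93$ when $\lambda\le1/4$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the claims.
\end{proof}

\section{Proof of Theorem~\ref{thm:light}}\label{app:light}

\begin{proof}
(i) Let $h_0=\lfloor\kappa/(2\sqrt\lambda)\rfloor$. Take $a<u$ and work at level $u$. We have
\[
a(1-a)^{g-1}-u(1-u)^{g-1}\le(u-a)(g-1)a(1-a)^{g-2},
\]
so $Y_a-Y_u\preceq(u-a)Z_a$. By \eqref{eq:NY} and $B_a\succeq B_u$,
\[
D_{a,u}=(u-a)e_aB_u+Y_uB_a-Y_aB_u\succeq(u-a)B_u(e_a-Z_a).
\]
For $1\le k\le h_0$, Lemma~\ref{lem:Y} and \eqref{eq:NY} give
\[
\frac{[z^k]Z_a}{[z^k]e_a}\le\frac{k^2\lambda}\kappa\exp\Bigl(\frac{k\sqrt\lambda}\kappa\Bigr)\le\frac\kappa4\exp(1/2)<1 .
\]
Thus $D_{a,u}$ has nonnegative coefficients up to order $h_0+1$. The same holds for $D_{\circ,u}$ by \eqref{eq:idle}, since \eqref{eq:moments} applied to $B_u$ gives
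\[
[z^{k+1}](uB_u-\lambda B_u^2)\ge\bigl(u(1-u)-\lambda k\bigr)m_k\ge0\qquad(1\le k\le h_0).
\]
By Lemma~\ref{lem:interchange}, SEPT is optimal for all horizons up to $h_0$.

For $t>h_0$, run SEPT and let $\zeta$ be the first round in $\{t-h_0+1,\dots,t+1\}$ that begins with an empty queue. Given $\zeta$, the expected terminal queue length is $J_{t+1-\zeta}^{\SEPT}=V_{t+1-\zeta}^{\IA}\le V_t^{\IA}$, by Proposition~\ref{prop:cbl}(ii). The event that no such round exists contributes at most $C_0\psi^{h_0}$, by Proposition~\ref{prop:cbl}(i). Hence $R_t^{\IA}(\SEPT)\le C_0\psi^{h_0}$, which proves (i).

(ii) Constants may now depend on $F$ and $p_\pm$, but not on $\lambda$. Choose a point $a_0$ at which the distribution function of $F$ has a positive derivative. Then $\pmin<a_0<\pmax$, and $a_0$ is in the support. Take $\eps$ from Lemma~\ref{lem:negative}. By continuity of the distribution function, $a_0$ is $\eps$-separated for all small $\lambda$. The lemma gives $k=O(\lambda^{-1/2})$ with $[z^k]\dot D_{a_0}\le-\kappa^k$.

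Let $I=[a_0-r,a_0+r]$ with $r=c_1\kappa^k/k^2$. If $c_1$ is a sufficiently small constant, the density bound ensures that $I$ satisfies the hypothesis of Lemma~\ref{lem:gap}. The choice of $a_0$ ensures that the two outer thirds of $I$ each have mass at least a constant times $r$. With $n=k+2$, the lemma gives
\[
\gamma=J_n^{\SEPT}-V_n^{\WC}\ge c_2\lambda^3\kappa^kr^3\ge\exp(-O(\lambda^{-1/2})).
\]
Since the density is bounded, Lemma~\ref{lem:reduction} applies with $\eta=c_3\gamma/n^3$. For $\lambda\le p_-/2$, both $n_0$ and $1/\alpha$ are bounded. This proves (ii).

Finally, $R_t^{\WC}(\widehat\pi)\le R_t^{\IA}(\widehat\pi)\le R_t^{\IA}(\SEPT)+o(1)$ as $t\to\infty$, by Proposition~\ref{prop:cbl}(iii). Together with (i) and (ii), this proves the last statement.
\end{proof}

\end{document}
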